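# The Unavoidable Cost of Correlation: Least Leakage at Optimal Accuracy in Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A report that satisfies local differential privacy (LDP) also carries information about attributes correlated with the reported one. Existing analyses measure this correlation-induced privacy leakage (CPL) for a given mechanism or maximise it over all mechanisms. We ask how small it can be for a mechanism whose frequency estimation error is *exactly* optimal. The maximum CPL is governed by the total variation distance between conditional distributions, and we show that the minimum is governed by their Euclidean distance. For a binary neighbouring attribute with diffuse conditional distributions $G,G'$ on $t$ symbols, the minimum is $\sinh(\varepsilon/2)\|G-G'\|_2+o(t^{-1/2})$. This improves the known guarantee by a factor of up to order $\sqrt t$. We extend the formula to several neighbours and give a polynomial-time sampler with bounds valid for all parameters. We also find a threshold: almost $\sqrt t$ binary neighbours can be protected at the worst-case cost of one, while $t^{1/2+\gamma}$ neighbours force an extra factor of order $\sqrt{\ln t}$.

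## I. Introduction

Under LDP, users randomise their own attributes before sending them to a collector, who typically estimates how often each value occurs. The budget $\varepsilon$ limits what a report reveals about the attribute $\hat X$ that produced it. If a second attribute $X_k$ depends on $\hat X$, the same report is also evidence about $X_k$.

Jayawardana, Ulukus, Ding and Thilakarathna [1] call this effect **correlation-induced privacy leakage (CPL)**. They compute its largest value over all $\varepsilon$-LDP mechanisms. They also introduce a benchmark that plots estimation error against CPL, and they report that mechanisms of similar accuracy can leak quite differently.

That benchmark compares eight existing mechanisms, so it does not show how good a mechanism could be. Meanwhile, the mechanisms of least error are known to form a large family, indexed by block designs [3]–[6]. To our knowledge, CPL has not been minimised over this family. We address three questions.

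- ***Q1.** How much CPL does exactly optimal accuracy force?*
- ***Q2.** Can a mechanism with such small CPL be run efficiently?*
- ***Q3.** How many neighbouring attributes can it protect at once?*

Our **contributions** are as follows.

- We bound the least CPL for every budget, alphabet and distribution. The bounds match up to constants for boundedly many neighbouring values, provided that no conditional probability is much larger than $e^{-\varepsilon}$ (Theorem IV.1). For large alphabets we find the **exact leading constant** (Theorem IV.3). This answers ***Q1***.
- We give a polynomial-time sampler that attains the general upper bound with **no loss of accuracy** (Algorithm 1). This answers ***Q2***.
- We locate a **threshold at $t^{1/2+o(1)}$ neighbours** (Theorem IV.5). This answers ***Q3***, and it is a counterpart of Spencer's discrepancy theorem [9] for block designs.
- We quantify the benefit of knowing the correlations in advance, and give conditions under which the budget need not be split among attributes (Section V).

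## II. Background

This section fixes the notation, recalls the structure of optimal mechanisms and states the threat model.

### A. Local Differential Privacy

The reported attribute $\hat X$ takes values in $[t]=\{1,\dots,t\}$, where $t\ge2$. A mechanism $M$ has finitely many outputs, and it is $\varepsilon$-LDP if $M(y|u)\le e^\varepsilon M(y|u')$ for all $y,u,u'$. Throughout, $\varepsilon>0$ and $\lambda=e^\varepsilon-1$. We write $v(S)=\sum_{u\in S}v(u)$, and $1_S$ is the indicator vector of $S$.

### B. Privacy Leakages

**Definition II.1.** A *profile* $\mathcal G$ is a list of $m$ pairs $(G_j,G'_j)$ of distributions on $[t]$. The CPL of $M$ is

$$
L_j(M)=\max_y\left|\ln\frac{\sum_u M(y|u)G_j(u)}{\sum_u M(y|u)G'_j(u)}\right|,\qquad L(M)=\max_jL_j(M).
$$

The profile is *$\kappa$-diffuse* if all its probabilities are at most $\kappa/t$.

Listing the pairs $P(\hat X|X_k=x),\,P(\hat X|X_k=x')$ gives the quantity $L_{\hat X\to X_k}$ of [1]. Several neighbours are handled by joining their lists, and a binary neighbour contributes one pair. We put $v_j=G_j-G'_j$, $\bar G_j=(G_j+G'_j)/2$ and $\ell=\ln(8m)$. The matrix $V$ has rows $v_j$.

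The *total privacy leakage* (TPL) of $X_k$ is the largest log-likelihood ratio between two of its values, given the reports of all attributes including its own.

### C. Optimal Mechanisms

A decoder $\hat e$ is unbiased if $\mathbb E[\hat e(Y)|\hat X=u]$ is the unit vector $e_u$ for every $u$. Frequencies are estimated by averaging decoded reports. The error is $\max_u\mathbb E[\|\hat e(Y)-e_u\|_2^2\,|\,\hat X=u]$. We call $M$ **optimal** if it attains the least error among all $\varepsilon$-LDP mechanisms with unbiased decoders. Our object of study is

$$
L^*(\mathcal G)=\inf\{L(M): M\text{ is optimal}\}.
$$

Let $s$ be an integer maximising $s(t-s)/(t+\lambda s)^2$ over $1\le s<t$. It is the floor or ceiling of $t/(e^\varepsilon+1)$, and $s\le t/2$. Put

$$
p=\frac st,\qquad \omega^2=\frac{t}{t-1}\cdot\frac{\lambda^2p(1-p)}{(1+\lambda p)^2}.
$$

For fixed $\varepsilon$, we have $\omega\to\sinh(\varepsilon/2)$ as $t\to\infty$.

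**Definition II.2.** A *design of size $k$* is a distribution $\mu$ on $k$-subsets of $[t]$ that includes each symbol and each pair with the same probability as a uniform $k$-subset does. The sets in its support are its *blocks*. A design of size $s$ defines the $\varepsilon$-LDP mechanism

$$
M_\mu(S|u)=\mu(S)\,\frac{1+\lambda 1_S(u)}{1+\lambda p}.
$$

The uniform design gives subset selection (SS) [3]. For any mechanism, put $\pi(y)=\frac1t\sum_uM(y|u)$, and define the *score* of $y$ by $z(u)=M(y|u)/\pi(y)-1$. We regard $z$ as a random vector with $y\sim\pi$. It satisfies $\mathbb Ez=0$, $z\perp\mathbf 1$ and $\|z\|_\infty\le\lambda$.

**Proposition II.3 (known; see [4]–[6]).** Every $M_\mu$ is optimal. Every optimal mechanism satisfies $\mathbb E zz^\top=\omega^2H$, where $H=I-\mathbf 1\mathbf 1^\top/t$.

Appendix A includes a short proof in our notation.

### D. Threat Model

The adversary knows the mechanism and the conditional distributions, and sees the entire report. The designer also knows the profile, except in Section V-A. An incorrect profile can invalidate our CPL bounds, but it affects neither the $\varepsilon$-LDP guarantee nor the accuracy.

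## III. A Motivating Comparison

For one pair, the largest CPL of an $\varepsilon$-LDP mechanism is [1]

$$
\max_{S\subseteq[t]}\left|\ln\frac{1+\lambda G(S)}{1+\lambda G'(S)}\right|. \tag{1}
$$

For fixed $\varepsilon$, this has order $\|G-G'\|_1$.

Optimised unary encoding (OUE) [7] attains (1). It outputs every set $S$, with a likelihood proportional to $1+\lambda1_S(u)$ as a function of $u$. Local hashing with a fully random hash attains (1) for the same reason. The smaller values measured for these mechanisms in [1] are obtained after each report is decoded to one symbol, which discards information.

Now take $t=400$ and $\varepsilon=\ln3$, so that $s=100$. Let $\hat X$ be uniform, and let $X_k$ indicate which half of the alphabet contains it. Let $D$ be the number of elements of $S$ in the first half minus the number in the second.

Draw $D$ first, and then draw $S$ uniformly given $D$. The result is a design whenever $\mathbb ED=0$ and $\mathbb ED^2=s(t-s)/(t-1)\approx75.2$. A symmetric law on $\{\pm8,\pm10\}$ meets both conditions.

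| Mechanism | Error | CPL |
|---|---|---|
| OUE | nearly optimal | $\ln3\approx1.099$ |
| SS | optimal | $\ln2\approx0.693$ |
| The design above | optimal | $\ln(31/29)\approx0.067$ |
| Any optimal mechanism (Theorem IV.1) | optimal | at least $0.057$ |

Accuracy fixes the *variance* of $D$, whereas CPL depends on its *range*. The next section determines how short the range can be when no such symmetry is available.

## IV. Theoretical Analysis

### A. Formulation and General Bounds

The likelihood ratio in Definition II.1 equals $(1+\langle z,G_j\rangle)/(1+\langle z,G'_j\rangle)$. The logarithmic mean of two positive numbers lies between their minimum and their average. Hence

$$
|\langle z,v_j\rangle|\le L_j(M)\,\bigl(1+\langle z,\bar G_j\rangle\bigr), \tag{2}
$$

$$
L_j(M_\mu)\le\max_{\text{blocks }S}\frac{\lambda|v_j(S)|}{1+\lambda\min\{G_j(S),G'_j(S)\}}. \tag{3}
$$

**Theorem IV.1.** Let $t$, $\varepsilon$ and the profile be arbitrary.

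(a) Every optimal mechanism satisfies, for all $j$,

$$
L_j(M)\ge\frac{\max\{\omega\|v_j\|_2,\ \omega^2\|v_j\|_\infty\}}{1+\omega^2\|\bar G_j\|_\infty}.
$$

(b) Some optimal mechanism satisfies, for all $j$,

$$
L_j(M)\le22\lambda\bigl(\sqrt{p\ell}\,\|v_j\|_2+\ell\,\|v_j\|_\infty\bigr).
$$

It can be sampled in expected time polynomial in $t$ and $m$.

Appendix C proves Theorem IV.1.

To compare the bounds, suppose that $e^\varepsilon+1\le t$. Then $p$ is within a factor two of $1/(e^\varepsilon+1)$. Consequently $\omega\asymp\lambda\sqrt p\asymp\sinh(\varepsilon/2)$ and $\lambda\asymp\omega+\omega^2$. If $m$ and $e^\varepsilon\|\bar G_j\|_\infty$ are bounded, both bounds therefore have order

$$
\sinh(\varepsilon/2)\,\|v_j\|_2+(e^\varepsilon-1)\,\|v_j\|_\infty .
$$

In particular, for $\varepsilon\le1$, $t\ge4$ and **any** binary neighbour, $L^*\asymp\varepsilon\|G-G'\|_2$ with absolute constants.

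### B. Sampling a Design With Small CPL

The main tool removes the tails of a sum entirely, while leaving all pair statistics unchanged.

**Lemma IV.2.** Let $x_1,\dots,x_N$ be independent and finitely valued. For $j\le m$, let $W_j=\sum_gZ_{gj}(x_g)$ have centred terms bounded in absolute value by $b_j$, and variance at most $\sigma_j^2$. There is a pairwise independent law with the same marginals under which, with probability one,

$$
|W_j|\le9\bigl(\sigma_j\sqrt\ell+b_j\ell\bigr)\quad\text{for all }j,\qquad \ell=\ln(8m).
$$

Appendix B proves Lemma IV.2. Algorithm 1 applies it to pick one symbol from each of $k$ groups. The groups may have two different sizes, and a recursive call controls the resulting bias.

> **Algorithm 1.** $\mathrm{Draw}(k,d)$, which returns a $k$-subset of $[t]$.
>
> 1. If $d=0$ or $k\in\{0,t\}$, return a uniform $k$-subset.
> 2. If $k>t/2$, return the complement of $\mathrm{Draw}(t-k,d)$.
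> 3. Set $a=\lfloor t/k\rfloor$ and $T=\mathrm{Draw}\bigl(a((a+1)k-t),\,d-1\bigr)$.
> 4. Split $T$ uniformly into groups of size $a$, and its complement uniformly into groups of size $a+1$. There are $k$ groups.
> 5. Return one uniform symbol from each group. Couple the choices by Lemma IV.2, applied to the centred sums of $v_1,\dots,v_m$.

Let $\mu$ be the law of $\mathrm{Draw}(s,\lceil\log_6t\rceil+1)$. On input $u$, the user draws $S\sim\mu$. The user reports $S$ if $u\in S$, reports it with probability $e^{-\varepsilon}$ if $u\notin S$, and otherwise draws again. This implements $M_\mu$.

**Time Complexity Analysis.** At most $1/p\le t$ draws are needed on average, and each has $O(\ln t)$ levels. Appendix B implements step 5 with an expected $O(1)$ linear programs in $O(t^4\ln t)$ variables. We count arithmetic on the entries of the profile at unit cost.

### C. The Exact Constant

For a matrix $A$ with $t$ columns, define

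$$
\Gamma(A)=\inf\Bigl\{\bigl(\mathbb E\|A\zeta\|_\infty^2\bigr)^{1/2}:\ \zeta\text{ finitely valued},\ \mathbb E\zeta\zeta^\top=I\Bigr\}.
$$

Taking $\zeta=\sqrt t\,e_u$ with $u$ uniform gives the first inequality below. The triangle inequality gives the second, in which $\|\cdot\|_{\mathrm F}$ is the Frobenius norm.

$$
\Gamma(A)\le\sqrt t\,\max_{j,u}|A_{ju}|,\qquad|\Gamma(A)-\Gamma(A')|\le\|A-A'\|_{\mathrm F}. \tag{4}
$$

Also, $\Gamma(A)$ is at least the largest Euclidean norm of a row. Equality holds for orthogonal rows, by taking independent signs in a suitable orthonormal basis.

**Theorem IV.3.** Fix $\varepsilon$ and $\kappa$. Uniformly over $\kappa$-diffuse profiles with $m\le t^{1/6}$, as $t\to\infty$,

$$
L^*(\mathcal G)=\sinh(\varepsilon/2)\,\Gamma(V)+o(t^{-1/2}).
$$

For a binary neighbour, $\Gamma(V)=\|G-G'\|_2$.

Appendix E proves Theorem IV.3. The definition of $\Gamma$ ignores the requirement that a report be a set of size $s$. The following proposition shows that this requirement costs only a lower-order term.

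**Proposition IV.4.** Let $A\in[-1,1]^{m\times t}$ have zero row sums. Let $1\le s\le t/2$, $p=s/t$ and $\alpha=p(1-p)$. As $t\to\infty$, there is a design of size $s$ in which **every** block satisfies

(i) $\|A1_S\|_\infty\le\sqrt{\alpha t}+o(\sqrt t)$, if $m=O(\sqrt t/\ln^7t)$;

(ii) $\|A1_S\|_\infty\le\sqrt\alpha\,\Gamma(A)+o(\sqrt t)$, if $m=O(t^{1/6})$.

Appendix D proves Proposition IV.4. For a row of signs, $\sqrt{\alpha t}$ is asymptotically one standard deviation of its sum over $S$. Thus (i) confines almost $\sqrt t$ arbitrary such sums to one standard deviation, simultaneously and surely.

### D. A Threshold in the Number of Neighbours

Let $L^{\max}(t,m)$ be the supremum of $L^*(\mathcal G)$ over $2$-diffuse profiles with $m$ pairs. This class includes any $m$ balanced binary functions of a uniform attribute. For those functions, (1) equals $\varepsilon$.

**Theorem IV.5.** Fix $\varepsilon$ and let $t\to\infty$.

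(a) If $1\le m\le\sqrt t/\ln^7t$, then

$$
L^{\max}(t,m)=\frac{2\sinh(\varepsilon/2)+o(1)}{\sqrt t}.
$$

(b) There are $c,K_0>0$, depending only on $\varepsilon$, such that for $K_0\sqrt t\le m\le t$,

$$
L^{\max}(t,m)\ge c\sqrt{\frac{\ln(m/\sqrt t)}{t}}.
$$

(c) If $\gamma>0$ is fixed and $t^{1/2+\gamma}\le m\le t^{O(1)}$, then $L^{\max}(t,m)=\Theta\bigl(\sqrt{\ln t/t}\bigr)$.

Appendix F proves Theorem IV.5.

Spencer's theorem [9] gives *one* colouring of $t$ points with discrepancy $O(\sqrt t)$ on any $t$ sets. Optimal accuracy needs a whole design of such colourings. For designs, the range in which $O(\sqrt t)$ is achievable ends near $\sqrt t$ sets.

## V. Applications

### A. The Value of Prior Knowledge

A designer who does not know the profile can still relabel a small design at random. This simple method loses a factor of order $\sqrt{\ln t}$, and the loss cannot be avoided.

**Proposition V.1.** Fix $\varepsilon$ and let $t$ be large.

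(a) There is a random optimal mechanism such that, for each $2$-diffuse profile with $m\le t$, we have $L(M)=O(\sqrt{\ln t/t})$ with probability at least $1-1/t$.

(b) For every random optimal mechanism, some $2$-diffuse profile with $m=1$ has $\mathbb E L(M)=\Omega(\sqrt{\ln t/t})$.

Appendix G proves Proposition V.1. By Theorem IV.5, knowing the profile therefore gains a factor of order $\sqrt{\ln t}$ when $m\le\sqrt t/\ln^7t$. When $t^{1/2+\gamma}\le m\le t$, it gains only a constant factor in the worst case.

### B. Privacy Budget Calibration

Pairwise leakages do not in general add up to a bound on TPL, as parity constructions show [10]. Under a condition on the full conditional distributions, we can bound TPL directly.

**Corollary V.2.** Suppose that each of $n$ attributes on $[t]$, conditioned on all the others, has probabilities at most $\kappa/t$. Put $\ell=\ln(8t^{n-1})$ and $\tau=22\lambda\bigl(\sqrt{p\kappa\ell/t}+\kappa\ell/t\bigr)$. There are optimal $\varepsilon$-LDP mechanisms, applied independently to the attributes, under which every TPL is at most $\varepsilon+2(n-1)\tau$.

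Appendix H proves Corollary V.2.

For fixed $n,\kappa,\varepsilon$, every attribute can thus use the full budget while TPL tends to $\varepsilon$. For example, suppose that the attributes share a fair bit selecting a half of the alphabet, and are otherwise independent and uniform. Then the corollary applies with $\kappa=2$, whereas OUE has TPL $n\varepsilon$.

## VI. Related Work

### A. Leakage Under Correlation

CPL is a Pufferfish-type guarantee [11], also studied as distribution privacy [12]. The closest work is [1]. Its successor [2] compresses the bound (1) into three parameters and allows uncertain priors. Neither minimises CPL over mechanisms. Lopuhaä-Zwakenberg and Goseling [13] optimise mutual information subject to privacy of a correlated secret. Our constraint is exactly optimal frequency estimation.

### B. Optimal LDP Mechanisms

Park, Nam and Lee [4] show that block designs match the accuracy of SS [3], and they use the choice of design to reduce communication. Chai and Nayak [5] and Gentle [6] give converse statements. We use the same freedom of choice to reduce CPL.

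### C. Limited Independence and Balanced Sampling

Avoiding unwanted samples while preserving pair inclusion probabilities is known in survey statistics as controlled sampling. Carathéodory's theorem and linear programming are established tools there [14], [15]. The Gram–Schmidt walk design [16] balances covariates with an upper bound on the covariance, whereas we need equality.

The separation step in Lemma IV.2 follows Austrin and Håstad [8]. They show that subsets of $[q]^N$ of density $1-1/\mathrm{poly}(q)$ support pairwise independent laws. For uniform variables, this gives the lemma with $\ell$ replaced by $O(\ell+\ln q)$. Our moment argument removes the dependence on the marginals. Boppana, Håstad, Lee and Viola [17] treat a single unweighted sum of bits.

The recursion in Algorithm 1 resembles the rounding argument of Lovász, Spencer and Vesztergombi [18]. The sign vectors in Appendix F reflect a property of random sign polytopes found by Giannopoulos and Hartzoulaki [19]. We know of no earlier version of Proposition IV.4 or of the threshold near $\sqrt t$.

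## VII. Conclusion

On large alphabets, most of the CPL of standard mechanisms can be removed with no loss of accuracy. The part that remains is Euclidean. We determined its leading constant, and showed that its worst case stays the same for up to almost $\sqrt t$ binary neighbours.

### A. Limitations and Future Work

The threshold is located only up to a factor $\ln^7t$, and the formula for individual profiles is proved only for $m\le t^{1/6}$. The exact constant is an existence result, and our bounds on its error term decay slowly. The efficient sampler guarantees only Theorem IV.1(b). Binary reported attributes gain nothing, since they admit a single design. We have not treated $(\varepsilon,\delta)$-LDP or evaluated the mechanisms on real data.

## Appendix

We use four standard facts. In the last two, $R$ is a uniform sign vector.

- **F1 (Hoeffding [20]).** If $v\in[-1,1]^t$ has zero sum and $B$ is a uniform $q$-subset, then $\Pr[|v(B)|>4\sqrt{q\ln t}]\le2t^{-8}$.
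- **F2 (net theorem [21]).** Consider a set family of VC dimension $d\ge1$, and let $0<\beta\le1/2$. With probability at least $1/2$, a sample of size $O((d/\beta)\ln(1/\beta))$ meets every member of probability at least $\beta$.
- **F3 (Berry–Esseen).** The distribution function of $\langle R,w\rangle/\|w\|_2$ is within $\|w\|_\infty/\|w\|_2$ of the standard normal one.
- **F4 (Sudakov minoration for signs [22]).** If $N$ vectors $w_i$ have entries bounded by $b$ and pairwise Euclidean distances at least $a$, then $\mathbb E\max_i\langle R,w_i\rangle\ge c\min\{a\sqrt{\ln N},a^2/b\}$ for an absolute $c>0$.

### A. Proof of Proposition II.3

By LDP, $\mathbf 1+z$ is a positive multiple of a point of $[1,e^\varepsilon]^t$, and its entries average to one. It is therefore a convex combination of the vectors $(\mathbf 1+\lambda1_S)/(1+\lambda|S|/t)$. Convexity and the choice of $s$ give $\|z\|_2^2\le(t-1)\omega^2$.

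Unbiasedness states that $\mathbb E[\hat e(\mathbf 1+z)^\top]=I$ under $\pi$. With $d=\hat e-\mathbf 1/t$, this gives $\mathbb Ed=0$ and $\mathbb Edz^\top=H$. The error averaged over $u$ is $\mathbb E\|d\|_2^2-1+1/t$. Since $\mathbb E\langle d,z\rangle=t-1$, Cauchy–Schwarz gives

$$
\mathbb E\|d\|_2^2\ge(t-1)/\omega^2 .
$$

Equality forces $d=z/\omega^2$, and hence $\mathbb Ezz^\top=\omega^2H$.

For $M_\mu$ we have $\pi=\mu$ and $z=\lambda(1_S-p\mathbf 1)/(1+\lambda p)$, so $\mathbb Ezz^\top=\omega^2H$. The decoder $\mathbf 1/t+z/\omega^2$ is unbiased and has constant norm. Its error is thus the same for every $u$, and it meets the lower bound. ∎

### B. Proof of Lemma IV.2

Expectations refer to the product law. Let $\mathcal Q$ be the span of the functions of at most two coordinates, and fix $f\in\mathcal Q$ with $\mathbb E|f|=1$.

*A moment bound.* Let $\mathcal A$ consist of the sums $a=\sum_ga_g(x_g)$ with $\mathbb Ea_g=0$, $|a_g|\le1$ and $\sum_g\mathbb Ea_g^2\le\ell$. Put

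$$
K=\sup_{a\in\mathcal A}\mathbb E\bigl[|f|e^a\bigr]\in[1,\infty).
$$

For $a\in\mathcal A$, set $a'_g=e^{a_g}/\mathbb Ee^{a_g}-1$ and $a'=\sum_ga'_g$. We have $1\le\mathbb Ee^{a_g}\le\exp(\mathbb Ea_g^2)$, $|a'_g|\le3$ and $\mathbb E(a'_g)^2\le e^2\,\mathbb Ea_g^2$. Therefore

$$
a'/3\in\mathcal A,\qquad e^a\le e^\ell\prod_g(1+a'_g).
$$

Let $T_\rho$ be the averaging operator that keeps each coordinate with probability $\rho$ and resamples it otherwise. It is self-adjoint and preserves positivity. Since $T_\rho f$ is quadratic in $\rho$, Lagrange interpolation gives

$$
f=55\,T_0f-120\,T_{1/12}f+66\,T_{1/6}f.
$$

For $0\le\rho\le1/6$, Jensen's inequality under the density $|f|$ gives

$$
\mathbb E\Bigl[(T_\rho|f|)\prod_g(1+a'_g)\Bigr]
=\mathbb E\Bigl[|f|\prod_g(1+\rho a'_g)\Bigr]
\le\mathbb E\bigl[|f|e^{\rho a'}\bigr]\le K^{3\rho}\le\sqrt K.
$$

It follows that $K\le241e^\ell\sqrt K$, so $K\le241^2e^{2\ell}$.

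*Separation.* Call a point *good* if it satisfies all the bounds of the lemma. For $W_j\not\equiv0$, both sums $\pm W_j/(\sigma_j/\sqrt\ell+b_j)$ belong to $\mathcal A$. At a bad point, one of these sums exceeds $9\ell$. Markov's inequality and $e^\ell=8m$ give

$$
\mathbb E\bigl[|f|1_{\rm bad}\bigr]\le2m\cdot241^2e^{-7\ell}\le\tfrac14 .
$$

Taking $f=1$ shows that good points exist. If $\mathbb Ef=0$, then $\mathbb Ef^+=1/2$, and so

$$
\mathbb E\bigl[f^+1_{\rm good}\bigr]\ge\tfrac14 . \tag{5}
$$

If no law on the good points had the required pair marginals, a separating hyperplane would give a centred $f\in\mathcal Q$ that is negative at every good point. This contradicts (5). ∎

*Implementation of step 5.* Here the marginals are uniform and $\dim\mathcal Q\le t^2$. Permutations within groups act transitively on the product space and preserve $\mathcal Q$. The squares of an orthonormal basis of $\mathcal Q$ therefore sum to $\dim\mathcal Q$ at every point. Hence $\|f\|_\infty^2\le t^2\,\mathbb Ef^2\le t^2\|f\|_\infty$.

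By (5), for each nonzero centred $f\in\mathcal Q$, the good points with $f>0$ have probability at least $1/(4t^2)$. These sets form a family of VC dimension at most $t^2$. By F2, a sample of size $O(t^4\ln t)$ meets all of them with probability at least $1/2$.

In that event, the separation argument applies to the good sample points, and a linear program finds the weights. We repeat until the program is feasible. Every law obtained has exactly the required pair marginals, so their mixture does too.

### C. Proof of Theorem IV.1

(a) Taking $L^2(\pi)$ norms in (2) gives

$$
\omega\|v_j\|_2\le L_j\sqrt{1+\omega^2\|H\bar G_j\|_2^2}\le L_j\bigl(1+\omega^2\|\bar G_j\|_\infty\bigr).
$$

Multiplying (2) by $1+z(u)\ge0$ and taking expectations gives $\omega^2|v_j(u)|\le L_j(1+\omega^2\bar G_j(u))$.

(b) We first show by induction on $d$ that Algorithm 1 returns a design. Given $T$, the probability of selecting one or two specified symbols depends only on which of them lie in $T$. It is also the same for pairwise independent choices as for independent ones. We may therefore compute it with uniform $T$ and independent choices. In that case the output is uniform, by symmetry.

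Fix $v=v_j$, and put $b_2=9\sqrt\ell\|v\|_2$ and $b_\infty=18\ell\|v\|_\infty$. Since $v$ has zero sum, complementation preserves $|v(S)|$. Given the groups, the mean of $v(S)$ is $v(T)/a-v(T)/(a+1)$. Its variance is at most $\|v\|_2^2/a$, and its centred terms are bounded by $2\|v\|_\infty$. Lemma IV.2 gives

$$
|v(S)|\le\frac{|v(T)|}{a(a+1)}+\frac{b_2}{\sqrt a}+b_\infty .
$$

At every level $a\ge2$, and at depth zero $|v(S)|\le t\|v\|_\infty$. Summing a geometric series shows that the set $T$ of the outermost call satisfies

$$
|v(T)|\le\tfrac65\bigl(b_2/\sqrt2+b_\infty\bigr)+\|v\|_\infty .
$$

In that call, $a(a+1)\ge\max\{6,3\sqrt{2a}\}$ and $1/a\le2p$. Therefore

$$
|v(S)|\le\tfrac65\bigl(b_2\sqrt{2p}+b_\infty\bigr)+\tfrac16\|v\|_\infty\le22\bigl(\sqrt{p\ell}\|v\|_2+\ell\|v\|_\infty\bigr).
$$

The claim follows from (3) and Proposition II.3. ∎

### D. Proof of Proposition IV.4

The plan is to draw a provisional set and an independent target vector with the same covariance. We then resample a small part of the set, with a bias that moves its sums to the target. Because the covariances agree, the correlations introduced by this bias cancel exactly.

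Assume that $t$ is large. Put $h=\lceil\ln^2t\rceil$ in case (i) and $h=\lceil m\ln^2t\rceil$ in case (ii). In both cases,

$$
m^2h^2\ln^8t=o(t). \tag{6}
$$

Set $\eta=1/\ln^2t$ and $\delta=1/(4mh\ln^6t)$.

**Step 1: reduction to groups.** Choose $\lfloor t/h\rfloor$ sizes $q_g\in\{h,h+1\}$ with sum $t$. Choose integers $k_g\in\{\lfloor pq_g\rfloor,\lceil pq_g\rceil\}$ with sum $s$. Take a uniform ordered partition $(B_g)$ with these sizes, and independent uniform $k_g$-subsets $S_g\subseteq B_g$. Their union $S$ is a uniform $s$-subset.

Two changes leave the law of $S$ a design. First, the $S_g$ need only be pairwise independent given the partition. Second, the partition may have any law that preserves the joint distribution of the group labels of each pair of symbols. By Carathéodory's theorem, some such law uses at most $t^4$ partitions.

Apply one uniform permutation of $[t]$ to all these partitions. By F1 and a union bound, we can fix the permutation so that each partition satisfies

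$$
\|A1_B\|_\infty\le4\sqrt{|B|\ln t} \tag{7}
$$

for two kinds of sets $B$: the single groups, and the at most four sets formed by merging all groups with the same $(q_g,k_g)$. From now on, we fix one of these partitions.

Put $\xi_g=1_{S_g}-(k_g/q_g)1_{B_g}$ and $Z_g=A\xi_g$. Since $A\mathbf 1=0$ and $|k_g/q_g-p|\le1/h$, (7) gives

$$
\Bigl\|A1_S-\sum_gZ_g\Bigr\|_\infty\le16\sqrt{t\ln t}/h=o(\sqrt t). \tag{8}
$$

Let $H_g$ be the orthogonal projection onto the zero-sum vectors supported on $B_g$. Then $\mathbb E\xi_g\xi_g^\top=\alpha_gH_g$ and $\|\xi_g\|_2^2=(q_g-1)\alpha_g$, where

$$
\alpha_g=\frac{k_g(q_g-k_g)}{q_g(q_g-1)}=\alpha+O(1/h).
$$

Thus $Z_g$ is centred with covariance $\Sigma_g=\alpha_gAH_gA^\top$, and

$$
Z_gZ_g^\top\preceq h\Sigma_g,\qquad\|Z_g\|_\infty\le h,\qquad(\Sigma_g)_{jj}\le q_g. \tag{9}
$$

**Step 2: setting aside influential groups.** Start with the set $F$ of all groups, and write $\Sigma=I+\sum_{g\in F}\Sigma_g$. While some $g\in F$ violates $\Sigma_g\preceq\delta\Sigma$, remove it and update $\Sigma$.

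Each removal multiplies $\det\Sigma$ by at most $1-\delta$. Also $1\le\det\Sigma\le(1+t)^m$, by Hadamard's inequality. There are therefore at most $m\ln(1+t)/\delta$ removals. By (6), the removed groups contain

$$
r=O(m^2h^2\ln^7t)=o(t/\ln t)
$$

symbols in total. For the final $F$ and $\Sigma$, (9) gives

$$
Z_g^\top\Sigma^{-1}Z_g\le h\delta\qquad(g\in F). \tag{10}
$$

Let $A'=A\sum_{g\in F}\sqrt{\alpha_g}H_g$, so that $A'A'^\top=\Sigma-I$. The columns of $A'$ at removed symbols vanish. By (7), its other entries equal $\sqrt\alpha A_{ju}+O(\sqrt{\ln t/h})$. Hence (4) gives $\Gamma(A')\le\sqrt{\alpha t}+o(\sqrt t)$ in both cases.

In case (ii) we also have $mr=O(t^{5/6}\ln^{11}t)$, so

$$
\|A'-\sqrt\alpha A\|_{\mathrm F}^2=O(mt\ln t/h+mr)=o(t).
$$

Then (4) gives $\Gamma(A')\le\sqrt\alpha\,\Gamma(A)+o(\sqrt t)$. By (8), it remains to find pairwise independent uniform sets $S_g$ such that, surely,

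$$
\Bigl\|\sum_gZ_g\Bigr\|_\infty\le\Gamma(A')+o(\sqrt t). \tag{11}
$$

**Step 3: the target.** Choose a symmetric $\zeta$ that comes within $1$ of the infimum defining $\Gamma(A')$. Let $U_0$ be $A'\zeta$ plus an independent uniform sign vector. Its covariance is $\Sigma$. Define a norm $\nu$ and a number $\varrho$ by

$$
\nu(y)^2=\|y\|_\infty^2+\frac{t}{m\ln^2t}\,y^\top\Sigma^{-1}y,\qquad\varrho^2=\mathbb E\,\nu(U_0)^2 .
$$

Then $\varrho^2\le(\Gamma(A')+2)^2+t/\ln^2t\le t$.

Reweight the law of $U_0$ by the density $\nu(U_0)^2/\varrho^2$, and under the new law put $U=\varrho U_0/\nu(U_0)$. The vector $U$ is symmetric, has covariance $\Sigma$, and satisfies $\nu(U)=\varrho$. Hence, surely,

$$
\|U\|_\infty\le\Gamma(A')+o(\sqrt t),\qquad U^\top\Sigma^{-1}U\le m\ln^2t. \tag{12}
$$

**Step 4: the provisional set.** Apply Lemma IV.2 to the groups in $F$ and the following $2m$ sums.

- The coordinates of $\Sigma^{-1/2}\sum_{g\in F}Z_g$. Their variances are at most $1$, and their terms are bounded by $\sqrt{h\delta}\le1/\ln^3t$.
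- The sums $\sum_{g\in F}(Z_{gj}^2-\mathbb EZ_{gj}^2)$. Their variances are at most $h^2t$, and their terms are bounded by $h^2$.

We obtain pairwise independent uniform sets $S_g^0$, with values $Z_g^0$, for which the first sums are $O(\sqrt{\ln t})$ and the second are $o(t)$. Draw these sets, the target $U$ and a uniform $\theta\in\{\pm1\}^m$ independently. Then $W=\theta+\sum_{g\in F}Z_g^0$ is centred with covariance $\Sigma$. Since $\Sigma\succeq I$, we surely have

$$
W^\top\Sigma^{-1}W\le m\ln^2t,\qquad\sum_{g\in F}(Z^0_{gj})^2\le2t. \tag{13}
$$

**Step 5: the correction.** Put $\phi=\Sigma^{-1}(U-W)$. By (10), (12) and (13), every possible value of $Z_g$ with $g\in F$ satisfies

$$
|\langle\phi,Z_g\rangle|\le2\sqrt m\,\ln t\,\sqrt{h\delta}=\eta .
$$

The following is therefore a probability law on the $k_g$-subsets $T$ of $B_g$:

$$
\psi_g(T)=(1-\eta)\,1[T=S_g^0]+\frac{\eta+(1-\eta)\langle\phi,Z_g(T)\rangle}{\binom{q_g}{k_g}}.
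$$

For $g\notin F$, let $\psi_g$ be uniform. Conditionally on $(S^0,\theta,U)$, draw pairwise independent sets $S_g\sim\psi_g$. We use Lemma IV.2 for this, applied to the centred coordinates of $\sum_gZ_g$.

*The final sets are uniform and pairwise independent.* Let $g\in F$, and let $f$ be a function of $S_g$ with mean zero under the uniform law. Let $c_f$ be the uniform average of $fZ_g$. The conditional mean of $f(S_g)$ is

$$
\psi_gf=(1-\eta)\bigl(f(S_g^0)+\langle\phi,c_f\rangle\bigr).
$$

Its expectation is zero, so $S_g$ is uniform.

Pairwise independence of the provisional sets gives $\mathbb E[f(S_g^0)\phi]=-\Sigma^{-1}c_f$. Independence of $U$ and $W$ gives $\mathbb E\phi\phi^\top=2\Sigma^{-1}$. For a centred function $f'$ of another group $g'\in F$, it follows that

$$
\mathbb E[f(S_g)f'(S_{g'})]=\mathbb E[\psi_gf\cdot\psi_{g'}f']=(1-\eta)^2(0-1-1+2)\,c_f^\top\Sigma^{-1}c_{f'}=0.
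$$

If either group lies outside $F$, its conditional mean is zero, and the same conclusion holds.

*The final sums are close to the target.* The conditional mean of $\sum_gZ_g$ is

$$
(1-\eta)\bigl(W-\theta+(\Sigma-I)\phi\bigr)=(1-\eta)(U-\theta-\phi).
$$

Here $\|\phi\|_2\le2\sqrt m\ln t=o(\sqrt t)$, because $\Sigma\succeq I$. By (12), this mean has maximum norm at most $\Gamma(A')+o(\sqrt t)$.

For $g\in F$, we bound the conditional variance of $Z_{gj}$ by its second moment about $Z_{gj}^0$. The second term of $\psi_g$ is at most $2\eta$ times the uniform law. So the conditional variance of $\sum_gZ_{gj}$ is at most

$$
2\eta\sum_{g\in F}\bigl((\Sigma_g)_{jj}+(Z_{gj}^0)^2\bigr)+r\le6\eta t+r=o(t/\ln t).
$$

The centred terms are bounded by $2h$, and $h\ln t=o(\sqrt t)$. Lemma IV.2 thus keeps every coordinate within $o(\sqrt t)$ of its conditional mean. This proves (11). All estimates are uniform in $A$, $s$ and the partition. ∎

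### E. Proof of Theorem IV.3

*Lower bound.* For an optimal mechanism, let $\zeta=z/\omega\pm\mathbf 1/\sqrt t$, with an independent fair sign. Then $\mathbb E\zeta\zeta^\top=I$ and $V\zeta=Vz/\omega$. Also,

$$
\mathbb E\max_j\langle z,\bar G_j\rangle^2\le\omega^2\sum_j\|\bar G_j\|_2^2\le\omega^2m\kappa/t.
$$

Maximising (2) over $j$ and taking $L^2$ norms gives

$$
\omega\,\Gamma(V)\le L(M)\bigl(1+\omega\sqrt{m\kappa/t}\bigr).
$$

The bound follows because $\omega\to\sinh(\varepsilon/2)$ and, by (4), $\Gamma(V)\le\kappa/\sqrt t$.

*Upper bound.* Form a matrix $A$ with $3m$ rows. These are the vectors $tv_j/\kappa$, and the vectors $t^{-1/4}(tG-\mathbf 1)/\kappa$ for the $2m$ distributions $G$ in the profile. Its entries lie in $[-1,1]$ and its rows sum to zero. By (4),

$$
\Gamma(A)\le(t/\kappa)\Gamma(V)+\sqrt{2m}\,t^{1/4}=(t/\kappa)\Gamma(V)+o(\sqrt t).
$$

Proposition IV.4(ii) gives a design whose blocks all satisfy

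$$
|v_j(S)|\le\sqrt{p(1-p)}\,\Gamma(V)+o(t^{-1/2}),\qquad G(S)=p+O(t^{-1/4}).
$$

We conclude by (3), since $\lambda\sqrt{p(1-p)}/(1+\lambda p)\to\sinh(\varepsilon/2)$. ∎

### F. Proof of Theorem IV.5

(a) Apply Proposition IV.4(i) to the matrix of Appendix E, with $\kappa=2$. All blocks then satisfy $|v_j(S)|\le(2\sqrt{p(1-p)}+o(1))/\sqrt t$ and $G(S)=p+o(1)$. The upper bound follows from (3).

For the lower bound, take $G,G'=(\mathbf 1\pm a)/t$, where $a$ has $\lfloor t/2\rfloor$ entries of each sign $\pm1$ and is otherwise zero. Then $\|G-G'\|_2=(2+o(1))/\sqrt t$, and Theorem IV.1(a) applies. Repeating pairs shows that $L^{\max}$ is nondecreasing in $m$.

(b) Put $K=m/\sqrt t$, $k=\lceil\sqrt{t/K}\rceil$ and $n=\lfloor t/(2k)\rfloor\le\sqrt{tK}$. Choose vectors $a_1,\dots,a_n$ with disjoint supports, each having $k$ entries $+1$ and $k$ entries $-1$.

For an optimal mechanism, put $w_i=\langle z,a_i\rangle$. Then

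$$
\mathbb Eww^\top=2k\omega^2I,\qquad\|w\|_\infty\le2k\lambda. \tag{14}
$$

A sign vector $R$ defines the $2$-diffuse pair $(\mathbf 1\pm\sum_iR_ia_i)/t$, whose average is uniform. By (2), any profile containing this pair has

$$
L(M)\ge\frac2t\max_y|\langle R,w\rangle|. \tag{15}
$$

Since $2kn\ge t/2$, (14) gives an output with $\|w\|_2\ge\omega\sqrt{t/2}$. That output also satisfies

$$
\|w\|_\infty\le CK^{-1/2}\|w\|_2, \tag{16}
$$

where $C$ depends only on $\varepsilon$.

For each nonzero $w$ satisfying (16), consider the halfspace

$$
\bigl\{R:\ \langle R,w\rangle\ge\tfrac12\sqrt{\ln K}\,\|w\|_2\bigr\}.
$$

The normal tail at $\frac12\sqrt{\ln K}$ is $K^{-1/8+o(1)}$ as $K\to\infty$. By F3, the halfspace therefore has probability at least $K^{-1/4}$ once $K\ge K_0$.

Halfspaces in $\mathbb R^n$ have VC dimension $n+1$. By F2, some set of $O(\sqrt t\,K^{3/4}\ln K)$ sign vectors meets all these halfspaces. For large $K_0$, this set has at most $m$ members. It defines a single profile, which does not depend on the mechanism. On that profile, (15) gives $L(M)\ge\omega\sqrt{\ln K/(2t)}$ for every optimal $M$.

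(c) The lower bound follows from (b) and monotonicity in $m$. The upper bound is Theorem IV.1(b), with $\|v_j\|_2\le2/\sqrt t$ and $\|v_j\|_\infty\le2/t$. ∎

### G. Proof of Proposition V.1

(a) By Carathéodory's theorem, some design of size $s$ has at most $t^2$ blocks. Relabel it by a uniform permutation. By F1 and a union bound, $|v_j(S)|\le8\sqrt{s\ln t}/t$ for all blocks and all $j$, except with probability $2t^{-5}$. Now apply (3).

(b) Use the vectors of Appendix F with $k=1$ and $n=\lfloor t/2\rfloor$, and fix an optimal mechanism. By (14), the mean squared distance from $w$ to any subspace of dimension at most $n/2$ is at least $\omega^2n$. We can therefore choose at least $n/2$ outputs in turn, each with $w$ at distance at least $\omega\sqrt n$ from the span of the earlier ones.

The entries of these vectors are bounded by $2\lambda$. For uniform $R$, F4 and (15) give $\mathbb E_RL(M)=\Omega(\sqrt{\ln t/t})$. Averaging over the random mechanism and then fixing $R$ proves the claim. ∎

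### H. Proof of Corollary V.2

For attribute $i$, pair each of its at most $t^{n-1}$ full conditional distributions with the uniform distribution. Each difference $v$ satisfies $\|v\|_2^2\le\kappa/t$ and $\|v\|_\infty\le\kappa/t$. Theorem IV.1(b) gives an optimal mechanism $M_i$ with

$$
e^{-\tau}\pi_i(y_i)\le\mathbb E\bigl[M_i(y_i|X_i)\,\big|\,(X_{i'})_{i'\ne i}\bigr]\le e^{\tau}\pi_i(y_i).
$$

The probability of the reports $(y_1,\dots,y_n)$ given $X_k=x$ is

$$
M_k(y_k|x)\ \mathbb E\Bigl[\prod_{i\ne k}M_i(y_i|X_i)\,\Big|\,X_k=x\Bigr].
$$

Remove the factors of the product one at a time, each time conditioning on all the other attributes. This shows that the expectation is within a factor $e^{(n-1)\tau}$ of $\prod_{i\ne k}\pi_i(y_i)$, which does not depend on $x$. The ratio for two values of $X_k$ is therefore at most $e^{\varepsilon+2(n-1)\tau}$. ∎
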